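# A Telescoping Proof of a Corrected Expected Utility Recursion for Systems of Distributed Experts

Claude

*Autonomous unpublished manuscript*

## Abstract

Leonelli and Smith evaluate a policy in a dynamic decision problem by passing messages between panels of experts along a connected decomposable graph. We give a short proof of their main theorem, based on one telescoping identity. The statement in their preprint needs a correction: it can fail when attributes interact, and the terms it calls unique need not be. For a fixed policy we prove the corrected theorem under their hypotheses and for their whole utility class, and we find the exact error of the uncorrected formula. Their recursion within a time slice is unchanged if no interaction factor vanishes, and a rescaled version works in every case. When the maxima are attained and the factors are nonnegative, the same identity proves that the corrected optimization algorithm is exact whenever its splitting step can be carried out. An example shows that this step is not always possible.

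**Keywords:** Bayesian decision theory; decision support systems; graphical models; message passing; multiplicative utility

## 1. Introduction

In a large decision problem, such as the response to a nuclear accident, forecasts and preferences are supplied by separate panels of experts. Each panel knows one part of the system, yet a policy must be scored by a single expected utility. Leonelli and Smith (preprint), henceforth LS, propose a way to assemble this score. Within each time slice the panels pass messages from the leaves of a graph to its root. A coordinator, the *supraBayesian* (SB), then splits the result among the leaves of the preceding slice.

The main result of LS, their Theorem 1, asserts that this procedure returns the expected utility of a fixed policy. Its proof is a nested backward induction over vertices and times. It carries the full multilinear expansion of the utility through each integration and distinguishes cases by the shape of the graph. Leonelli and Smith (2017) also eliminate one variable at a time, for static networks and with vector-valued messages. Both works belong to the tradition of Tatman and Shachter (1990) and Jensen et al. (1994).

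Our proof never describes a partly integrated utility. We multiply the equation of each panel by a weight and add the equations. The difference between the realized utility and the reported score then appears as a sum of terms of mean zero. No induction over time is needed.

The calculation also shows that **the theorem cannot be proved exactly as printed**. The recursion multiplies future utility by interaction factors belonging to the present slice, although the utility is additive over time. Dividing out these factors, or absorbing them in advance, repairs the theorem without narrowing the class of models or utilities. The optimization theorem of LS has a second defect, and we prove it only for problems in which the splitting step has a solution. These comments and all numbering refer to the preprint. We have not compared the journal version (Leonelli and Smith 2015), which may differ.

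The tools are familiar. Telescoping is the verification argument of dynamic programming (Puterman 1994), which also underlies the performance difference lemma of Kakade and Langford (2002). Tracking the arguments of a function through an expectation is the back-projection of Koller and Parr (2000). The product form of the utility goes back to Keeney (1974), and the tree of fathers is an elimination tree (Liu 1990). Our contribution is the weighted identity for this recursion and the correction it reveals. No result from these works is assumed.

Section 2 states the main theorem, Section 3 treats optimization and Section 4 gives the counterexamples. The proofs are in the appendices.

## 2. The System and its Expected Utility

### 2.1. The agreed structure

#### 2.1.1. The graph.

Panels $G_1,\dots,G_n$ sit at the vertices of a directed acyclic graph $\mathcal G$, whose edges run from smaller to larger indices. Let $A'(i)$ be the set of ancestors of $i$ and put $A(i)=A'(i)\cup\{i\}$. Let $M(i)$ consist of $i$, its ancestors and its descendants, and let $Le$ be the set of leaves.

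**Structural Assumption 1 (Graph).** *The graph is connected when directions are ignored. It is decomposable, that is, any two parents of a vertex are adjacent.*

The *father* $Fa(j)$ of $j$ is its largest parent, and $Son(i)=\{j:Fa(j)=i\}$. This is the sense in which LS use these terms in their examples.

#### 2.1.2. The probabilities and decisions.

At times $t=1,\dots,T$, panel $G_i$ has an observation $y_t(i)$ and a decision $d_t(i)$. There is also an initial decision $d_0$. List these as

$$d_0,\ y_1(1),\ d_1(1),\ \dots,\ y_1(n),\ d_1(n),\ y_2(1),\ \dots,\ y_T(n),\ d_T(n).\tag{1}$$

Write $y^t$ and $d^t$ for all observations and decisions up to time $t$.

**Definition 1.** *A function is **$i$-local** if its arguments are among $d_0$ and the $y_s(j),d_s(j)$ with $j\in A(i)$, at any times $s$.*

If $i\in A(l)$, every $i$-local function is $l$-local.

**Structural Assumption 2 (Model).** *Given the entries of (1) that precede it, $Y_t(i)$ has an $i$-local density $f_{t,i}$, however the earlier decisions were chosen. The feasible set $\mathcal D_t(i)$ for $d_t(i)$ depends only on $d^{t-1}$ and the $d_t(j)$ with $j\in A'(i)$.*

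This covers the distributed dynamic model of LS, as specified by their equations (1)–(2) and their assumptions on decisions. Densities are taken with respect to fixed reference measures, so discrete variables are included. As is tacit in LS, all functions are measurable and all expectations written down converge absolutely.

#### 2.1.3. The utility.

Let $\mathrm{UT}\subseteq\{1,\dots,n\}$ index the attributes.

**Structural Assumption 3 (Compatible utility).** *The utility is $u=\sum_{t=1}^T k_tu_t$, where*

$$u_t=\sum_{i\in \mathrm{UT}}\ \sum_{I:\ i\in I\subseteq \mathrm{UT}\cap A(i)} r_t^{|I|-1}\prod_{j\in I}k_t(j)u_{t,j}.\tag{2}$$

*Here $k_t$, $r_t$ and $k_t(j)$ are real weights, and $u_{t,j}$ is a $j$-local function of the entries of (1) up to $d_t(j)$.*

This includes every utility in Definition 2 of LS. Set $k_t(i)u_{t,i}=0$ for $i\notin\mathrm{UT}$. We use two choices of coefficients. The *original form* is

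$$c_{t,i}=k_tk_t(i)u_{t,i},\qquad b_{t,i}=1+r_tk_t(i)u_{t,i},$$

and the *absorbed form* is

$$c_{t,i}=k_tk_t(i)u_{t,i}\prod_{j\in A'(i)}\bigl(1+r_tk_t(j)u_{t,j}\bigr),\qquad b_{t,i}=1.$$

In either form we call $b_{t,i}$ the *interaction factor* and define the *path weight*

$$P_{t,i}=\prod_{j\in A'(i)}b_{t,j}.$$

All three functions are $i$-local. Under the customary scaling, with $k_t(i)$ and $u_{t,i}$ in $[0,1]$ and $r_t>-1$, the original factors are strictly positive.

### 2.2. The expected utility of a policy

As in the proof of LS, fix all decisions and regard them as parameters. Let $\mathbb E_t$ denote expectation given $y^{t-1}$. The quantities to be computed are

$$\bar u^t=\mathbb E_t\sum_{s\ge t}k_su_s,\qquad \bar u^{T+1}=0.$$

(LS omit the weight $k_t$ when defining $\bar u^t$, but include it in their recursion and proof.)

An *input* for slice $t$ is a family of $l$-local functions $\hat u_{t,l}$ of $y^t$, one for each leaf $l$. Put $\hat u_{t,i}=0$ at the other vertices. For $i=n,\dots,1$, panel $G_i$ computes

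$$\tilde u_{t,i}=c_{t,i}+\hat u_{t,i}+b_{t,i}\sum_{j\in Son(i)}\bar u_{t,j},\tag{3}$$

$$\bar u_{t,i}=\int \tilde u_{t,i}\,f_{t,i}\,\mathrm dy_t(i).\tag{4}$$

In the original form these are exactly equations (6) and (7) of LS, with their three cases written as one.

**Theorem 1.** *Under Structural Assumptions 1–3, for fixed decisions, every $t$ and either form of the coefficients, the following hold.*

*(a) There are $l$-local functions $h_{t,l}$ of $y^t$ such that $\bar u^{t+1}=\sum_{l\in Le}h_{t,l}$.*

*(b) For any input, $\tilde u_{t,i}$ involves only the $y_t(j)$ with $j\in A(i)$ and earlier observations at vertices of $M(i)$. Moreover*

$$\bar u_{t,1}=\mathbb E_t\Bigl(k_tu_t+\sum_{l\in Le}P_{t,l}\hat u_{t,l}\Bigr).\tag{5}$$

*(c) Every input satisfying*

$$\bar u^{t+1}=\sum_{l\in Le}P_{t,l}\hat u_{t,l}\tag{6}$$

*gives*

$$\bar u^t=\int\tilde u_{t,1}\,f_{t,1}\,\mathrm dy_t(1).\tag{7}$$

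*Such an input always exists in the absorbed form. It exists in the original form if no $b_{t,i}$ vanishes.*

See Appendix A for the proof.

Equation (7) is the conclusion of Theorem 1 of LS. Their statement uses the original form but omits the weights $P_{t,l}$ from (6). It also calls the splitting unique. This fails as soon as there are two leaves, since a constant can be moved from one $h_{t,l}$ to another. By (c), the choice of a solution of (6) does not matter.

Subtracting $\bar u^t=\mathbb E_t(k_tu_t+\sum_l h_{t,l})$ from (5) shows exactly when the printed formula is right.

**Corollary 1.** *In the setting of Theorem 1, run the original form with the input $\hat u_{t,l}=h_{t,l}$ of LS. Then*

$$\bar u_{t,1}-\bar u^t=\mathbb E_t\sum_{l\in Le}(P_{t,l}-1)h_{t,l}.$$

*In particular the printed formula holds if $r_t=0$, if every attribute is a leaf, or if $t=T$ and the input is zero.*

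## 3. Message passing with optimization

### 3.1. The algorithm

Decisions are now variables. A *policy* selects each decision feasibly, as a function of the preceding entries of (1). Each policy, together with the panels' densities, determines a unique joint distribution. The following is Algorithm 3.1 of LS with the path weights inserted.

**Algorithm 3.1.** Set $\hat u_{T,l}=0$ for all leaves $l$. For $t=T,\dots,1$:

1. For $i=n,\dots,1$, form $\tilde u_{t,i}$ by (3), with $\bar u^*_{t,j}$ in place of $\bar u_{t,j}$. Then compute
$$u^*_{t,i}=\max_{d_t(i)\in\mathcal D_t(i)}\tilde u_{t,i},\qquad \bar u^*_{t,i}=\int u^*_{t,i}\,f_{t,i}\,\mathrm dy_t(i).$$
2. (*Splitting.*) If $t>1$, the SB finds $l$-local functions $\hat u_{t-1,l}$ of $(y^{t-1},d^{t-1})$ such that
$$\bar u^*_{t,1}=\sum_{l\in Le}P_{t-1,l}\hat u_{t-1,l}.$$

Return $\max_{d_0}\bar u^*_{1,1}$.

**Theorem 2.** *Suppose Structural Assumptions 1–3 hold, the maxima are attained by measurable choices, and all $b_{t,i}\ge0$, as is automatic in the absorbed form. If every splitting step has a solution, Algorithm 3.1 returns the greatest expected utility of any policy. Choosing the maximizers gives an optimal policy in which $d_t(i)$ uses only $y^{t-1}$, $d^{t-1}$ and the preceding entries of slice $t$ at vertices of $A(i)$.*

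The information used by this policy is that allowed in LS. The proof is in Appendix B.

### 3.2. Two cases in which splitting is automatic

If $T=1$ there is no splitting step. If there is a single leaf $l$, every function is $l$-local, so splitting amounts to division by $P_{t-1,l}$. This gives the following, which includes the non-dynamic case of LS.

**Corollary 2.** *Suppose Structural Assumptions 1–3 hold, the maxima are attained measurably, and all $b_{t,i}>0$, as in the absorbed form. If $T=1$ or $\mathcal G$ has one leaf, Algorithm 3.1 can be completed and returns the optimal expected utility.*

## 4. The recursions in practice: two counterexamples

### 4.1. The path weights cannot be omitted

Take the graph $1\to2$ with $T=2$ and both vertices attributes. Let $k_t=1$, $k_t(i)=1/3$, $r_t=3$ and $u_{t,i}=y_t(i)$, so that

$$u_t=\tfrac13\bigl(y_t(1)+y_t(2)+y_t(1)y_t(2)\bigr).$$

Let the four observations be independent and uniform on $\{0,1\}$. Then $\bar u^2=5/12$ and $\bar u^1=5/6$.

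There is only one leaf, so the printed theorem forces $\hat u_{1,2}=5/12$. Its recursion gives

$$\bar u_{1,2}=\tfrac16+\tfrac5{12}=\tfrac7{12},\qquad \bar u_{1,1}=\tfrac16+\tfrac32\cdot\tfrac7{12}=\tfrac{25}{24}\neq\tfrac56.$$

The input required by (6) is $\hat u_{1,2}=5/\bigl(12(1+y_1(1))\bigr)$, and it gives $\frac16+\frac14+\frac5{12}=\frac56$.

The error can reverse a decision. Suppose another value of $d_0$ makes both observations equal to $0$ at time 1 and to $1$ at time 2. Its true and printed scores both equal $1$. Since $5/6<1<25/24$, the printed algorithm selects the worse option.

### 4.2. An optimized score need not split

Take the graph $2\leftarrow1\to3$ with $T=2$, $\mathrm{UT}=\{2,3\}$, $r_t=0$ and all other weights equal to $1$. Let $Y_t(1)$ be constant, let $Y_1(2)$ and $Y_1(3)$ be independent and uniform on $\{0,1\}$, and let $Y_2(j)=Y_1(j)$. The only real decision is $d_2(1)\in\{0,1\}$. For $j=2,3$ put $u_{1,j}=0$ and $u_{2,j}=\mathbb 1\{y_2(j)=d_2(1)\}$. Then

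$$\bar u^*_{2,1}=1+\mathbb 1\{y_1(2)=y_1(3)\}.$$

A splitting would write this as $g(y_1(2))+h(y_1(3))$. Any such function has the same total over $\{(0,0),(1,1)\}$ as over $\{(0,1),(1,0)\}$, whereas here the totals are $4$ and $2$. So neither Algorithm 3.1 nor its version in LS can be completed, although the utility is additive. Koller and Parr (2000) discuss the general loss of structure in value functions.

## 5. Discussion

The two defects have different causes. The first enters in equations (A.9)–(A.10) of LS, where future utility is placed inside the products of the present slice. It is removed by a rescaling that depends only on the ancestors of each leaf. The second is structural: expectation preserves sums of local functions, but maximizing over a decision shared by two branches need not.

Our proofs use the utility only through the locality of $b_{t,i}$ and $c_{t,i}$ and the identity (A.3) below. Taking $b_{t,i}=1$, they therefore apply to any utility $\sum_{t,i}c_{t,i}$ in which $c_{t,i}$ is an $i$-local function of the entries of (1) up to $d_t(i)$.

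## References

Jensen, F., Jensen, F. V., Dittmer, S. L., 1994. From influence diagrams to junction trees. In: Proceedings of the Tenth Conference on Uncertainty in Artificial Intelligence. pp. 367–373.

Kakade, S., Langford, J., 2002. Approximately optimal approximate reinforcement learning. In: Proceedings of the Nineteenth International Conference on Machine Learning. pp. 267–274.

Keeney, R. L., 1974. Multiplicative utility functions. Operations Research 22 (1), 22–34.

Koller, D., Parr, R., 2000. Policy iteration for factored MDPs. In: Proceedings of the Sixteenth Conference on Uncertainty in Artificial Intelligence. arXiv:1301.3869.

Leonelli, M., Smith, J. Q., preprint. Bayesian decision support for complex systems with many distributed experts. Department of Statistics, The University of Warwick.

Leonelli, M., Smith, J. Q., 2015. Bayesian decision support for complex systems with many distributed experts. Annals of Operations Research 235 (1), 517–542.

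Leonelli, M., Smith, J. Q., 2017. Directed expected utility networks. Decision Analysis 14 (2), 108–125. arXiv:1608.00810.

Liu, J. W. H., 1990. The role of elimination trees in sparse factorization. SIAM Journal on Matrix Analysis and Applications 11 (1), 134–172.

Puterman, M. L., 1994. Markov decision processes: discrete stochastic dynamic programming. Wiley.

Tatman, J. A., Shachter, R. D., 1990. Dynamic programming and influence diagrams. IEEE Transactions on Systems, Man, and Cybernetics 20 (2), 365–379.

## Appendix A. Proof of Theorem 1.

*Preliminaries.* By decomposability, every parent of $j$ other than $Fa(j)$ is a parent of $Fa(j)$. Hence, for $j\in Son(i)$,

$$A'(j)=A(i),\tag{A.1}$$

$$P_{t,j}=P_{t,i}\,b_{t,i}.\tag{A.2}$$

By (A.1), $A(j)$ is the chain $j,Fa(j),Fa(Fa(j)),\dots$, and so contains exactly one vertex without parents. The two ends of an edge share this vertex, so by connectedness it is always vertex $1$. Thus every $j\ne1$ is the son of exactly one vertex.

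Expanding the product $\prod_{j\in A'(i)}(1+r_tk_t(j)u_{t,j})$ over subsets and comparing with (2) gives, in either form,

$$k_tu_t=\sum_{i=1}^nP_{t,i}\,c_{t,i}.\tag{A.3}$$

*Part (a).* Integrating an $i$-local function over $y_s(j)$ against $f_{s,j}$ leaves it $i$-local. Indeed, if $j\in A(i)$ the density is itself $i$-local, and otherwise the function is unchanged. As $\mathbb E_{t+1}$ is a succession of such integrations, each term of

$$\bar u^{t+1}=\sum_{s>t}\sum_{i=1}^n\mathbb E_{t+1}(P_{s,i}\,c_{s,i})$$

is an $i$-local function of $y^t$. Allot it to any leaf $l$ with $i\in A(l)$, and let $h_{t,l}$ be the sum of the terms allotted to $l$.

*Part (b).* The claim about arguments follows by downward induction on $i$. The functions $b_{t,i}$, $c_{t,i}$ and $\hat u_{t,i}$ are $i$-local. For a son $j$ of $i$, the integral (4) removes $y_t(j)$. It leaves observations at $A'(j)=A(i)$ in slice $t$, and at $M(j)\subseteq M(i)$ in earlier slices.

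Now multiply (3) by $P_{t,i}$ and use (A.2):

$$P_{t,i}\tilde u_{t,i}=P_{t,i}c_{t,i}+P_{t,i}\hat u_{t,i}+\sum_{j\in Son(i)}P_{t,j}\bar u_{t,j}.$$

Add these equations over $i$. Each $j\neq1$ occurs exactly once as a son, and $P_{t,1}=1$. With (A.3) we obtain

$$k_tu_t+\sum_{l\in Le}P_{t,l}\hat u_{t,l}-\bar u_{t,1}=\sum_{i=1}^nP_{t,i}\,(\tilde u_{t,i}-\bar u_{t,i}).\tag{A.4}$$

Condition on the entries that precede $y_t(i)$. Then $P_{t,i}$ and $\bar u_{t,i}$ are constants. The only random argument left in $\tilde u_{t,i}$ is $y_t(i)$, so its mean is $\bar u_{t,i}$ by (4). Hence $\mathbb E_t$ annihilates every term on the right of (A.4). Since $\bar u_{t,1}$ is a function of $y^{t-1}$, this proves (5).

*Part (c).* Substituting (6) in (5) gives $\bar u_{t,1}=\mathbb E_t(k_tu_t+\bar u^{t+1})=\bar u^t$, which is (7). If no $b_{t,i}$ vanishes, as is always so in the absorbed form, then $\hat u_{t,l}=h_{t,l}/P_{t,l}$ is an input satisfying (6). ∎

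## Appendix B. Proof of Theorem 2.

The downward induction of Appendix A shows that $\tilde u_{t,i}$ involves only $y^{t-1}$, $d^{t-1}$ and the entries of slice $t$ at $A(i)$. The only change is that, for a son $j$, maximization removes $d_t(j)$ before integration removes $y_t(j)$. The maximizers therefore form a policy using only the stated information.

The derivation of (A.4) used only (3), so it holds with $\bar u^*_{t,i}$ in place of $\bar u_{t,i}$. By the splitting step, the sum over leaves in (A.4) equals $\bar u^*_{t+1,1}$ for $t<T$, and it is zero for $t=T$. Adding over $t$ gives

$$u-\bar u^*_{1,1}=\sum_{t,i}P_{t,i}\,(u^*_{t,i}-\bar u^*_{t,i})-\sum_{t,i}P_{t,i}\,(u^*_{t,i}-\tilde u_{t,i}).$$

Under any policy, each term of the first sum has mean zero given the entries preceding $y_t(i)$, as before. Each term of the second sum is nonnegative, and all of them vanish for the policy of maximizers. So every policy has expected utility at most $\bar u^*_{1,1}(d_0)$, with equality for the maximizers. Maximizing over $d_0$ completes the proof. ∎
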